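# On the Universality of Following the Pruned Leader: Minimax Dynamic Regret in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhaisen and Iosifidis showed, for Euclidean regularizers, that Follow the Regularized Leader (FTRL) can track moving comparators once its history is pruned. We prove that this mechanism is universal. Take any compact convex domain, any symmetric set of gradients, and any norm for the path length. Then pruned FTRL, run on distributions over the domain with one fixed regularizer, attains the minimax dynamic regret up to an absolute constant. This holds with or without predictions. On a symmetric domain, the algorithm can run on the domain itself and loses at most a logarithmic factor. Up to the same factor, we express the minimax dynamic regret through static complexities of localized domains. In contrast to static regret, this loss cannot be reduced to a constant: in dimension $d$, every fixed regularizer can be suboptimal by $\Omega(\sqrt{\log d/\log\log d})$. As an application, we obtain the minimax rate for tracking a drifting Hölder function.

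## 1 Introduction

In Online Convex Optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal X$ at each slot $t$ and then pays a convex cost $f_t(x_t)$ (Zinkevich, 2003). In a changing environment, it is compared with a sequence $u_1,\dots,u_T\in\mathcal X$. The *dynamic regret* and the *path length* are

$$
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.
$$

An *optimistic* learner also receives a prediction $\tilde f_t$ before acting. Its regret should scale with the gradient prediction errors $\epsilon_t$, for example through $E_T=\sum_t\epsilon_t^2$.

Three objects thus define the geometry of a problem: the domain, the norm on gradients, and the norm on movement. We ask how small the dynamic regret can be for an arbitrary such triple, and whether FTRL achieves it.

### 1.1 Background and Motivation

For static regret, the answer is a basic theorem of the field. On symmetric domains, a suitable regularizer always gives nearly minimax regret (Srebro et al., 2011), and the logarithmic loss in that result can be removed for long horizons (Gatmiry et al., 2025). Designing an algorithm therefore reduces to designing a regularizer.

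For dynamic regret, standard FTRL can fail even when the path length is constant (Jacobsen and Cutkosky, 2022). Mhaisen and Iosifidis (2025) traced the failure to the growth of the algorithm's state. Their method, OptFPRL, prunes the state using vectors from the normal cone. In Euclidean geometry with a known path budget $P$, it achieves the optimal order $\sqrt{(1+P)E_T}$.

Their motivating question was how far FTRL can go in dynamic environments. Beyond Euclidean geometry, the known answer is a sufficient condition: a regularizer gives a dynamic bound if it is both strongly convex and Lipschitz. These requirements compete, and it was not known whether the best compromise between them is close to optimal. The question matters in ordinary problems. When a regression function drifts, for example, the domain is defined by smoothness, while movement is naturally measured by the change in function values.

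### 1.2 Methodology and Contributions

We keep the pruning rule of OptFPRL and optimize over the regularizer.

1. **Universality.** In every geometry, OptFPRL on distributions over $\mathcal X$ is minimax optimal up to an absolute constant (Theorem 3.1).
2. **The minimax rate.** For symmetric $\mathcal X$, the minimax regret lies between the maximum and the sum of explicit static complexities, one for each time scale. A single instance of OptFPRL on $\mathcal X$ attains the sum (Theorem 3.2).
3. **A separation from static regret.** On $\mathcal X$ itself, constant-factor universality is false (Theorem 3.4).
4. **Adaptivity.** The squared-error guarantees can be obtained without knowing $E_T$ and, for linear predictions, without knowing $P_T$ (Theorem 3.5).

The proofs start from a duality. If no good regularizer exists, there is a random process in $\mathcal X$ with large martingale increments and small predictable drift. For static regret there is no drift, and the endpoint of the process is a hard comparator. With drift, the endpoint may have forgotten the past. The process itself cannot serve as the comparator either, because its path length includes the martingale increments.

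We overcome this in two ways. On distributions, we realize the process as the posterior of a hidden comparator that pays only for the drift. On a symmetric domain, we decompose it into piecewise constant comparators, using accumulated drift as the clock.

## 2 Related Work

**Optimism and dynamic regret.** The Euclidean minimax rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Optimistic refinements appear in Jadbabaie et al. (2015), Zhao et al. (2024), and Mhaisen and Iosifidis (2025). Recent work treats curved losses (Li et al., 2026) and reduces dynamic regret to switching regret through unbiased random comparators (Wang et al., 2026). We also use unbiased random comparators, but build them from a stochastic process in order to prove lower bounds.

**FTRL, mirror descent, and history.** Pruning at every slot makes FTRL a form of mirror descent (McMahan, 2017), so our results apply to both. Dynamic bounds for regularizers with bounded gradients are well established (Herbster and Warmuth, 2001; Hall and Willett, 2013; Orabona, 2019). Lemma 4.1 is a bound of this kind and follows the analysis of Mhaisen and Iosifidis. Our contribution is the converse.

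**Universality and martingales.** Constructing convex functions from martingale inequalities goes back to Pisier (1975). The idea underlies static universality and the Burkholder method of Foster et al. (2018). Lemma 4.2 adds a price for drift to this construction.

Dynamic regret can also be viewed as static regret over whole trajectories (Rakhlin et al., 2011; Jacobsen and Orabona, 2024). Applying static universality there gives a regularizer on $\mathcal X^T$ and a state containing all past gradients. It does not show that the history can be pruned.

## 3 OptFPRL with a General Regularizer

Let $\mathcal X$ be a compact convex subset of a Banach space $(\mathbb B,\|\cdot\|)$ with unit ball $B$. A *regularizer* is a convex Lipschitz function $\psi$ on $\mathbb B$. It suffices to define it on $\mathcal X$, since a convex $L$-Lipschitz function there extends by $x\mapsto\min_{y\in\mathcal X}\{\psi(y)+L\|x-y\|\}$. Write $L_\psi$ for the Lipschitz constant, and set

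$$
D_\psi=\max_{\mathcal X}\psi-\min_{\mathcal X}\psi,\qquad J_\psi(x,y)=\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big).
$$

> **Algorithm 1: OptFPRL with regularizer $\psi$**
>
> **Input:** $\mathcal X$, $\psi$, and a rule for scales $0\le\sigma_1\le\sigma_2\le\cdots$. Set $p_{1:0}=0$.
>
> For $t=1,2,\dots$:
> 1. Receive $\tilde f_t$ and play $x_t\in\arg\min_{x\in\mathcal X}\ \langle p_{1:t-1},x\rangle+\sigma_t\psi(x)+\tilde f_t(x)$.
> 2. Choose $s_t\in\partial\psi(x_t)$ and $\tilde g_t\in\partial\tilde f_t(x_t)$ such that $g_t^I=-(p_{1:t-1}+\tilde g_t+\sigma_ts_t)$ lies in the normal cone of $\mathcal X$ at $x_t$.
> 3. Observe $g_t\in\partial f_t(x_t)$ and add $p_t=g_t+g_t^I$ to the state.

The optimality condition for line 1 makes line 2 possible. After line 3, the state is

$$
p_{1:t}=g_t-\tilde g_t-\sigma_ts_t. \tag{1}
$$

For $\psi=\frac12\|\cdot\|_2^2$, this is the rule of Mhaisen and Iosifidis, apart from initialization. We take $\sigma_t\equiv1$ unless stated otherwise. All our bounds hold however ties are broken.

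### 3.1 Dynamic Regret of OptFPRL

**Settings 1.** The costs and predictions are continuous convex functions on $\mathbb B$. Fix a symmetric, convex, weak\*-compact set $\mathcal G\subset\mathbb B^*$. Let $|\cdot|_*$ be its gauge, let $|x|=\max_{g\in\mathcal G}\langle g,x\rangle$, and let $\epsilon_t=|g_t-\tilde g_t|_*$. We assume that $\Delta=\max_{x,y\in\mathcal X}|x-y|$ is positive.

Fix $P>0$ and a nondecreasing function $\varphi:[0,\infty]\to[0,\infty]$ that vanishes exactly at $0$ and has $\varphi(\infty)=\infty$. A play of any finite length is *admissible* if its comparators have path length at most $P$ and $\sum_t\varphi(\epsilon_t)\le1$. The main examples are:

- The *squared-error budget* $\varphi(\epsilon)=\epsilon^2/E$, which means $E_T\le E$.
- The *horizon budget*, with $\varphi=1/T$ on $(0,1]$ and $\varphi=\infty$ beyond. With zero predictions, this is classical OCO with $T$ gradients from $\mathcal G$.

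Let $\mathsf V$ be the infimum, over all learners, of the worst-case dynamic regret on admissible plays. Let $\mathsf F$ be the same infimum over instances of Algorithm 1 on $\mathcal X$ with a fixed regularizer. Thus $\mathsf V\le\mathsf F$.

Our lower bounds on $\mathsf V$ use oblivious random linear costs and zero predictions. They therefore also hold for randomized learners and for the classical problem.

#### 3.1.1 Regularization on Distributions

Let $(\mathcal U,\rho)$ be a compact metric space with a base point $o$. The set $\mathcal P(\mathcal U)$ of probability measures is a compact convex subset of the Arens–Eells space (Weaver, 2018). The norm of this space induces the Wasserstein-1 distance. Its dual consists of the Lipschitz functions vanishing at $o$, which act by integration. We call $\mathcal P(\mathcal U)$ a *transport domain*. The simplex with the $\ell_1$ distance is an example.

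Every problem in Settings 1 has a *lift* to the transport domain $\mathcal P(\mathcal X)$, with $\rho(x,y)=\|x-y\|$. The learner maintains a distribution and plays its mean. Costs and predictions are composed with the mean, which extends to a continuous affine map, and a gradient $g$ becomes the function $\langle g,\cdot-o\rangle$. Comparators become point masses. Regret and path length are unchanged, and by the chain rule the errors do not increase.

**Theorem 3.1.** *Under Settings 1, there is a regularizer on $\mathcal P(\mathcal X)$ with which the lifted Algorithm 1 satisfies*

$$
\mathcal R_T\le320\,\mathsf V
$$

*on every admissible play. If $\mathcal X$ is already a transport domain, then $\mathsf F\le320\,\mathsf V$ without lifting.*

**Remarks.** The theorem assumes no symmetry of $\mathcal X$, and its constant does not depend on how the three geometric objects relate. Whatever another learner achieves through restarts, ensembles, or its entire history is matched, up to a constant, by one time-invariant regularizer and the state (1).

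#### 3.1.2 Regularization on the Original Domain

Let $\xi_1,\xi_2,\dots$ be independent fair signs. A *tree* is a finite sequence $z_t=z_t(\xi_1,\dots,\xi_{t-1})\in\mathbb B^*$. It is *$\varphi$-admissible* if $\sum_t\varphi(|z_t|_*)\le1$ for all signs. Define

$$
\mathrm{Rad}(\varphi,\mathcal Y)=\sup_{z\ \varphi\text{-admissible}}\mathbb E\max_{y\in\mathcal Y}\sum_t\xi_t\langle z_t,y\rangle .
$$

For the horizon budget, this is the sequential Rademacher complexity, which governs static regret on $\mathcal Y$ (Rakhlin et al., 2015). Put $\mathcal X_0=\mathcal X$ and $\mathcal X_k=\mathcal X\cap2^{-k}PB$ for $k\ge1$, and let

$$
a_k=2^k\,\mathrm{Rad}(2^k\varphi,\mathcal X_k).
$$

Thus $a_k$ measures $2^k$ static problems that share both budgets equally.

**Theorem 3.2.** *Under Settings 1, if $\mathcal X=-\mathcal X$, then*

$$
\tfrac12\sup_{k\ge0}a_k\ \le\ \mathsf V\ \le\ \mathsf F\ \le\ 64\sum_{k\ge0}a_k .
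$$

*For the horizon budget, it follows that $\mathsf F\le128(1+\log_2T)\,\mathsf V$. For the squared-error budget, if $rB\subseteq\mathcal X\subseteq\kappa rB$ for some $r>0$, then $\mathsf F\le128(8+\log_2\kappa)\,\mathsf V$.*

**Remarks.** The two sides agree up to constants whenever the $a_k$ decay geometrically away from their peak. For the unit ball of any finite-dimensional norm and the squared-error budget, we have $a_k=2^{k/2}\min\{1,2^{-k}P\}a_0$ for $k\ge1$. Hence $\mathsf V\asymp\mathsf F\asymp a_0\sqrt{1+P}$. Other geometries give other exponents.

**Corollary 3.3.** *Let $\mathcal X$ be the unit ball of the Hölder space $C^\beta([0,1]^q)$, with $\beta>0$ and $\beta\ne q$. Measure movement in the supremum norm, and let $\mathcal G$ be the signed measures of total variation at most one. For the horizon budget and $1\le P\le T$,*

$$
\mathsf V\asymp\mathsf F\asymp T^{1-\alpha}P^{\alpha},\qquad \alpha=\min\Big\{\frac12,\frac{\beta}{\beta+q}\Big\},
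$$

*with constants depending only on $\beta$ and $q$.*

This gradient set covers online regression with convex Lipschitz losses. Static regret is of order $\sqrt T$ once $\beta>q/2$. The threshold for the dynamic rate $\sqrt{TP}$ is twice as large. For $\beta>q/2$, the standard analysis of restarting a static learner gives only $T^{2/3}P^{1/3}$.

#### 3.1.3 The Price of Staying on the Original Domain

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. For every integer $n\ge2$, there are a symmetric polytope in dimension $d=n^{n+1}$, a gradient set, a path norm with $\kappa\le d^2$, and a budget $P$ such that, for every squared-error budget,*

$$
\mathsf F\ge c\sqrt n\;\mathsf V=\Omega\Big(\sqrt{\frac{\log d}{\log\log d}}\Big)\,\mathsf V .
$$

**Remarks.** The lower bound concerns the actual regret of every fixed regularizer, including those tuned to both budgets. So the lift in Theorem 3.1 cannot be omitted, and the factor $\log\kappa$ in Theorem 3.2 cannot be replaced by $(\log\kappa)^\gamma$ for any $\gamma<1/2$.

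#### 3.1.4 Regularization with Unknown Budgets

Call $\psi$ *strongly convex* if $J_\psi(x,y)\ge|x-y|^2/4$ on the domain where the algorithm runs. Define

$$
K(P)=\inf\{D_\psi+PL_\psi:\ \psi\text{ strongly convex}\}.
$$

**Theorem 3.5.** *Under Settings 1, the following hold.*

*(a) Let $\psi$ be strongly convex, $K=D_\psi+PL_\psi$, and $\sigma_t=\sqrt{E_{t-1}/K}$. Then $\mathcal R_T\le19\sqrt{KE_T}$ whenever $P_T\le P$.*

*(b) Suppose that $K(0)<\infty$, the predictions are linear, and $T$ is known. A combination of finitely many such instances has $\mathcal R_T\le80\sqrt{K(P_T)E_T}$ for all comparators simultaneously.*

*(c) For the squared-error budget, $\sqrt{K(P)E}\le80\,\mathsf V$ when $K$ is computed on the lift. When it is computed on a symmetric $\mathcal X$, $\sqrt{K(P)E}\le16\sum_ka_k$.*

**Remarks.** With the infimum taken on the lift, parts (a) and (c) characterize optimistic dynamic regret in every geometry, up to absolute constants:

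$$
\mathsf V\asymp\sqrt{E\cdot\inf_{\psi\text{ strongly convex}}\,(D_\psi+PL_\psi)} .
$$

By (1), $L_\psi$ controls the size of the pruned state. Mhaisen and Iosifidis identified this size as the bottleneck of FTRL. The formula shows that it determines the price of movement for all algorithms.

## 4 Tools for the Minimax Analysis

We begin with the guarantee of a given regularizer, proved in Appendix A.

**Lemma 4.1 (Pruned FTRL).** *Let $\gamma_t=\max_{x,y\in\mathcal X}\{\epsilon_t|x-y|-\sigma_tJ_\psi(x,y)\}$. Algorithm 1 satisfies*

$$
\mathcal R_T\le\sigma_T(D_\psi+3L_\psi P_T)+2\sum_{t=1}^T\gamma_t .
$$

For lower bounds, take a $\varphi$-admissible tree and use the costs $-\xi_t\langle z_t,\cdot\rangle$ with zero predictions. Every learner has expected cost zero. Hence

$$
\mathsf V\ge\mathbb E\max_{u:\,P_T\le P}\sum_t\xi_t\langle z_t,u_t\rangle. \tag{2}
$$

The next object connects the two directions. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$. A *scheme from $x$* consists of a tree $z_1,\dots,z_N$ with each $\varphi(|z_t|_*)\le1$, and points $X_t=X_t(\xi_1,\dots,\xi_t)\in\mathcal X$ with $X_0=x$. Let $A_t=\mathbb E_{t-1}X_t-X_{t-1}$, and define

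$$
\mathrm{gain}=\mathbb E\sum_t\xi_t\langle z_t,X_t\rangle,\qquad
\mathrm{drift}=\mathbb E\sum_t\|A_t\|,\qquad
\mathrm{cost}=\mathbb E\sum_t\varphi(|z_t|_*).
$$

**Lemma 4.2 (Constructing the regularizer).** *Suppose that $W<\infty$ and every scheme satisfies*

$$
\mathrm{gain}\le W\,(1+\mathrm{drift}/P+\mathrm{cost}). \tag{3}
$$

*Then there is a regularizer with $D_\psi\le W$, $L_\psi\le W/P$, and*

$$
J_\psi(x,y)\ge\epsilon|x-y|-2W\varphi(\epsilon)\qquad\text{for all }x,y\in\mathcal X\text{ and }\varphi(\epsilon)\le1. \tag{4}
$$

*With this regularizer, Algorithm 1 has regret at most $8W$ on every admissible play.*

*Proof.* Let $\Phi(x)$ be the supremum of $\mathrm{gain}-W\,\mathrm{drift}/P-W\,\mathrm{cost}$ over schemes from $x$. The empty scheme and (3) give $0\le\Phi\le W$.

Consider a scheme whose first step uses $z$ and moves to $y_+$ or $y_-$ according to $\xi_1$. Continue with nearly optimal schemes from these points, padded to equal length. This gives

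$$
\Phi(x)\ge\frac{\Phi(y_+)+\Phi(y_-)}2+\frac{\langle z,y_+-y_-\rangle}2-\frac WP\Big\|\frac{y_++y_-}2-x\Big\|-W\varphi(|z|_*).
$$

Set $\psi=-\Phi$. Taking $z=0$ and $y_+=y_-$ shows that $\psi$ is $W/P$-Lipschitz. Taking $x$ to be the midpoint and maximizing over $z\in\epsilon\mathcal G$ gives (4). The case $\epsilon=0$, together with continuity, shows that $\psi$ is convex.

Finally, (4) gives $\gamma_t\le2W\varphi(\epsilon_t)$, so Lemma 4.1 bounds the regret by $W+3W+4W$. ∎

It remains to prove (3) with $W$ comparable to $\mathsf V$. On a transport domain, we combine optimal couplings with the splitting of posteriors used by Aumann and Maschler (1995).

**Lemma 4.3 (Hidden comparator).** *For every scheme on $\mathcal P(\mathcal U)$, the signs can be coupled with points $U_0,\dots,U_N\in\mathcal U$ so that $U_t$ has conditional law $X_t$ given $\xi_1,\dots,\xi_t$, and*

$$
\mathbb E\sum_t\rho(U_{t-1},U_t)=\mathrm{drift}.
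$$

*Proof.* Draw $U_0$ from $X_0$ and proceed by induction. Condition on the first $t-1$ signs. Let $X^+$ and $X^-$ be the two possible values of $X_t$, and let $\bar X$ be their average.

Draw $U_t$ given $U_{t-1}$ from an optimal coupling of $X_{t-1}$ and $\bar X$. The expected distance is $\|A_t\|$. Then set $\xi_t=\pm1$ with probability $\frac12\frac{dX^\pm}{d\bar X}(U_t)$. For every Borel set $C$,

$$
\Pr(\xi_t=\pm1,\ U_t\in C\mid\xi_1,\dots,\xi_{t-1})=\tfrac12X^\pm(C).
$$

Thus the new sign is fair given the earlier signs, and $U_t$ has the required conditional law. ∎

This comparator's path length is controlled only in expectation, whereas (2) requires hard budgets. The last tool, also proved in Appendix A, handles this difference. On $\mathcal P(\mathcal U)$, define

$$
\mathsf M=\sup_{z\ \varphi\text{-admissible}}\mathbb E\max\Big\{\sum_t\xi_tz_t(u_t):\ u_t\in\mathcal U,\ \sum_t\rho(u_t,u_{t+1})\le P\Big\}.
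$$

**Lemma 4.4 (Budgets in expectation).** *For the tree of any scheme and any points $U_t\in\mathcal U$ coupled with its signs,*

$$
\mathbb E\sum_t\xi_tz_t(U_t)\le10\,\mathsf M\Big(2+4\,\mathrm{cost}+\frac1P\,\mathbb E\sum_t\rho(U_t,U_{t+1})\Big).
$$

### 4.1 Regret Bound Derivation

*Proof of Theorem 3.1.* We may assume $\mathsf V<\infty$. Work on $\mathcal P(\mathcal U)$, where $\mathcal U=\mathcal X$ in the lifted case. In both cases (2) gives $\mathsf M\le\mathsf V$.

For any scheme, the points of Lemma 4.3 satisfy $\mathrm{gain}=\mathbb E\sum_t\xi_tz_t(U_t)$. Lemma 4.4 then gives (3) with $W=40\,\mathsf M$. By Lemma 4.2,

$$
\mathcal R_T\le320\,\mathsf M\le320\,\mathsf V. \tag{5}
$$

∎

*Proof of Theorem 3.2.* Write $r_k=2^{-k}P$ and $\Sigma=\sum_ka_k$.

**Lower bound.** Concatenate $2^k$ independent copies of a $2^k\varphi$-admissible tree. The result is $\varphi$-admissible. On each copy, let the comparator be half of the best point of $\mathcal X_k$. There are $2^k-1$ jumps, each of length at most $r_k$. Hence (2) gives $\mathsf V\ge a_k/2$.

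For the upper bound, assume $\Sigma<\infty$ and fix a scheme. We prove (3) by chaining in time.

**The drift clock.** Let $c_t=\sum_{s\le t}\|A_s\|$, which is known before $\xi_t$ is drawn. A *level-$k$ block* is a maximal run of slots on which $\lfloor c_t/r_k\rfloor$ is constant. These partitions are nested, and level $k$ has at most $1+c_N/r_k$ blocks.

Let $\tau_k(t)$ be the last slot of the level-$k$ block containing $t$. It is a stopping time, because $c_{s+1}$ is known at slot $s$. By optional stopping,

$$
Y_t^k:=X_t-\mathbb E_tX_{\tau_k(t)}=-\mathbb E_t\sum_{t<s\le\tau_k(t)}A_s .
$$

The first expression lies in $2\mathcal X$, and the second has norm at most $r_k$. Hence $Y_t^k\in2\mathcal X_{k+1}$.

Since $\tau_{k-1}(\tau_k(t))=\tau_{k-1}(t)$, the tower property gives $\mathbb E_tY^{k-1}_{\tau_k(t)}=Y_t^{k-1}-Y_t^k$. Therefore, for every $\ell\ge0$,

$$
X_t=\sum_{k=0}^{\ell}\mathbb E_tZ_t^k+Y_t^\ell,\qquad Z_t^0=X_{\tau_0(t)},\quad Z_t^k=Y^{k-1}_{\tau_k(t)}\ \ (k\ge1). \tag{6}
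$$

Each $Z_t^k$ lies in $2\mathcal X_k$ and is constant on level-$k$ blocks.

For slots with $z_t\ne0$, let $\ell_t$ be the largest $\ell$ with $2^\ell\varphi(|z_t|_*)\le1$. The other slots contribute nothing, and we set $\ell_t=0$ there. Put $z_t^k=z_t\mathbf 1\{k\le\ell_t\}$. Using (6) with $\ell=\ell_t$,

$$
\mathrm{gain}=\sum_{k\ge0}\mathbb E\sum_t\xi_t\langle z_t^k,Z_t^k\rangle+\mathbb E\sum_t\xi_t\langle z_t,Y_t^{\ell_t}\rangle. \tag{7}
$$

**One level.** Fix $k$. Cut each level-$k$ block into epochs, starting a new epoch whenever the next slot would raise the epoch's sum of $2^k\varphi(|z_t^k|_*)$ above one. Charge each cut to the preceding epoch and the slot that follows it. Each slot is charged at most twice, so the expected number of epochs is at most

$$
1+2^k\,\mathrm{drift}/P+2^{k+1}\mathrm{cost}.
$$

The epoch of a slot is known before its sign is drawn. Conditionally on its past, an epoch is thus a $2^k\varphi$-admissible tree. On it, $Z_t^k$ is a single point of $2\mathcal X_k$, so its conditional expected contribution is at most $2\cdot2^{-k}a_k$. The $k$-th term of (7) is therefore at most $2a_k(1+\mathrm{drift}/P+2\,\mathrm{cost})$.

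**The remainder.** For $z_t\ne0$ and $\ell=\ell_t$, the one-step tree $z_t$ is $2^\ell\varphi$-admissible, and $Y_t^\ell\in2\mathcal X_\ell$. By the symmetry of $\mathcal X_\ell$ and the maximality of $\ell$,

$$
|\langle z_t,Y_t^\ell\rangle|\le2\cdot2^{-\ell}a_\ell\le4\Sigma\,\varphi(|z_t|_*).
$$

Adding these bounds gives (3) with $W=8\Sigma$. Lemma 4.2 yields $\mathsf F\le64\Sigma$.

**The two budgets.** For the horizon budget, $a_k=0$ when $2^k>T$. For the squared-error budget, homogeneity gives $a_k=2^{k/2}\mathrm{Rad}(\varphi,\mathcal X_k)$. This grows geometrically while $\mathcal X_k=\mathcal X$ and decays geometrically once $\mathcal X_k=r_kB$. Each of these two ranges sums to at most $3.5\sup_ka_k$, and at most $1+\log_2\kappa$ indices remain. ∎

## 5 Conclusion

Pruned FTRL attains the minimax dynamic regret in every geometry, up to a constant, when it runs on distributions. On a symmetric domain it can run directly with a logarithmic loss, and some unbounded loss is then unavoidable.

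Two questions remain. For the squared-error budget, we place the exponent of that logarithm between $1/2$ and $1$ but do not determine it. Also, as in the original static universality theorem, our regularizers are defined by a supremum, and we make no claim that they can be computed efficiently.

## References

- Aumann, R. and Maschler, M. *Repeated Games with Incomplete Information.* MIT Press, 1995.
- Foster, D., Rakhlin, A., and Sridharan, K. Online learning: Sufficient statistics and the Burkholder method. COLT, 2018.
- Gatmiry, K., Schneider, J., and Jegelka, S. Computing optimal regularizers for online linear optimization. COLT, 2025.
- Hall, E. and Willett, R. Dynamical models and tracking regret in online convex programming. ICML, 2013.
- Herbster, M. and Warmuth, M. Tracking the best linear predictor. JMLR, 2001.
- Jacobsen, A. and Cutkosky, A. Parameter-free mirror descent. COLT, 2022.
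- Jacobsen, A. and Orabona, F. An equivalence between static and dynamic regret minimization. arXiv:2406.01577, 2024.
- Jadbabaie, A., Rakhlin, A., Shahrampour, S., and Sridharan, K. Online optimization: Competing with dynamic comparators. AISTATS, 2015.
- Li, Y. et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- McMahan, H. B. A survey of algorithms and analysis for adaptive online learning. JMLR, 2017.
- Mhaisen, N. and Iosifidis, G. On the dynamic regret of following the regularized leader: Optimism with history pruning. ICML, 2025.
- Orabona, F. *Online Learning: A Modern Introduction Using Convex Optimization.* arXiv:1912.13213, 2019 (revised).
- Pisier, G. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.
- Rakhlin, A., Sridharan, K., and Tewari, A. Online learning: Beyond regret. COLT, 2011.
- Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. JMLR, 2015.
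- Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. NeurIPS, 2011.
- Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., and Zhang, L. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Weaver, N. *Lipschitz Algebras*, 2nd ed. World Scientific, 2018.
- Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- Zhao, P., Zhang, Y.-J., Zhang, L., and Zhou, Z.-H. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. JMLR, 2024.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

## A Missing Proofs for Section 4

### A.1 Proof of Lemma 4.1

Set $\sigma_0=0$, $h_t=\langle p_{1:t},\cdot\rangle+\sigma_t\psi$, and $H_t=h_t-\min_{\mathcal X}h_t$. Then $H_0=0$ and $H_t\ge0$ on $\mathcal X$. Convexity and the normal cone condition give

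$$
f_t(x_t)-f_t(u_t)\le\langle p_t,x_t-u_t\rangle\le H_t(x_t)+H_{t-1}(u_t)-H_t(u_t)+(\sigma_t-\sigma_{t-1})D_\psi .
$$

Summing over $t$,

$$
\mathcal R_T\le\sigma_TD_\psi+\sum_{t\le T}H_t(x_t)+\sum_{t<T}\big(h_t(u_{t+1})-h_t(u_t)\big).
$$

The subgradient inequality at the midpoint of $x_t$ and $y$ gives

$$
\psi(y)-\psi(x_t)-\langle s_t,y-x_t\rangle\ge J_\psi(x_t,y).
$$

With (1), this implies $H_t(x_t)\le\gamma_t$.

For the last sum, use (1), $\|s_t\|_*\le L_\psi$, and $J_\psi(x,y)\le L_\psi\|x-y\|$:

$$
h_t(u_{t+1})-h_t(u_t)\le2\sigma_tL_\psi\|u_{t+1}-u_t\|+\epsilon_t|u_{t+1}-u_t|\le3\sigma_tL_\psi\|u_{t+1}-u_t\|+\gamma_t .
$$

Substituting both bounds proves the lemma. ∎

### A.2 Proof of Lemma 4.4

For an interval $I$, let $Q^+(I)$ be the maximum of $\sum_{t\in I}\xi_tz_t(u_t)$ over paths of length at most $P$. Let $Q^-(I)=\max_{u\in\mathcal U}\{-\sum_{t\in I}\xi_tz_t(u)\}$. Both are nonnegative, since $z_t(o)=0$.

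Partition the slots into epochs. An epoch starting at $s$ ends at the first $t$ for which one of the following holds:

1. $Q^+([s,t])+Q^-([s,t])>4\mathsf M$;
2. $t<N$ and $\sum_{i=s}^{t+1}\varphi(|z_i|_*)>1$;
3. $t=N$.

Conditionally on its past, each epoch is a $\varphi$-admissible tree, and so is its negative. Its value of $Q^++Q^-$ thus has conditional mean at most $2\mathsf M$. By Markov's inequality, it ends by rule 1 with conditional probability at most $1/2$. Rule 2 applies at most $2\sum_t\varphi(|z_t|_*)$ times. The number $\nu$ of epochs therefore satisfies

$$
\mathbb E\nu\le\tfrac12\mathbb E\nu+2\,\mathrm{cost}+1,\qquad\text{so}\qquad\mathbb E\nu\le2+4\,\mathrm{cost}.
$$

Now fix an outcome. Greedily cut time into intervals within which $U$ has path length at most $P$. This takes at most $\frac1P\sum_t\rho(U_t,U_{t+1})$ cuts. Refine the epochs by these cuts, and consider a resulting piece $[a,b]$ inside an epoch starting at $s$.

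Extend $U$ backward from $a$ to $s$ by the constant $U_a$. The epoch did not end before $b$, so

$$
\sum_{t=a}^{b-1}\xi_tz_t(U_t)\le Q^+([s,b-1])+Q^-([s,a-1])\le8\mathsf M .
$$

The one-step tree $z_b$ gives $\frac12(\max z_b+\max(-z_b))\le\mathsf M$, and both maxima are nonnegative. So slot $b$ contributes at most $2\mathsf M$, and the piece contributes at most $10\mathsf M$. Counting pieces and taking expectations completes the proof. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Corollary 3.3

Let $b=P/T$. For $2^k\le T$, let $m=\lfloor T/2^k\rfloor$ be the number of nonzero steps allowed at level $k$, so that $r_k\asymp bm$. Since $P\ge1$, we have $\mathcal X_k=\mathcal X\cap r_kB$ for $k=0$ as well. For dyadic $\delta\le1$ with $\delta^{-q}\le m$, set

$$
\omega(\delta,m)=T\min\{bm,\delta^\beta\}\sqrt{\delta^{-q}/m}.
$$

We claim that $\max_\delta\omega(\delta,m)\lesssim a_k\lesssim\sum_\delta\omega(\delta,m)$.

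**Lower estimate.** Place a smooth bump of height $c\min\{r_k,\delta^\beta\}$ in each cube of side $\delta$. For small $c=c(\beta,q)$, every signed sum of these bumps is in $\mathcal X_k$. Use the point mass at each center $\lfloor m\delta^q\rfloor$ times and apply Khintchine's inequality.

**Upper estimate.** Let $\Pi_\delta$ be the $L^2$ projection onto functions that are polynomials of degree less than $\lceil\beta\rceil$ on each cube. These projections are uniformly bounded in the supremum norm. By Taylor's theorem, $\|u-\Pi_\delta u\|_\infty\lesssim\min\{r_k,\delta^\beta\}$ on $\mathcal X_k$.

Write $u$ as the sum of $\Pi_1u$, the differences $\Pi_\delta u-\Pi_{2\delta}u$, and a remainder at the finest allowed mesh. On each cube, use a rescaled copy of one fixed polynomial basis. The term at mesh $\delta$ then has coefficients of Euclidean norm $\lesssim\delta^{-q/2}\min\{r_k,\delta^\beta\}$.

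Each element of $\mathcal G$ acts on these coefficients with Euclidean norm $\lesssim1$. By orthogonality of martingale increments, this term contributes $\lesssim\sqrt{m\delta^{-q}}\min\{r_k,\delta^\beta\}$ to $\mathrm{Rad}$. The remainder contributes at most $m$ times its supremum norm, which obeys the same bound because $\delta^{-q}\asymp m$ at the finest mesh. Multiplying by $2^k\asymp T/m$ proves the claim.

**Summation.** For fixed $\delta$, the sum over $k$ is geometric on both sides of $m=\delta^\beta/b$. Using also $m\ge\delta^{-q}$,

$$
\sum_ka_k\lesssim T\sum_\delta\min\big\{\sqrt{b\,\delta^{\beta-q}},\ \delta^\beta\big\}\lesssim Tb^\alpha .
$$

One term attains this order. For $\beta>q$, take $\delta=1$ and $m\asymp1/b$. For $\beta<q$, take $\delta\asymp b^{1/(\beta+q)}$ and $m\asymp\delta^{-q}$. Theorem 3.2 finishes the proof. ∎

### B.2 Proof of Theorem 3.4

We first show that small regret forces both a small state and curvature.

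**Lemma B.1.** *Let $\mathcal X\subset\mathbb R^d$ contain $0$ in its interior. Suppose Algorithm 1 with a fixed $\psi$ has regret at most $F$ whenever $E_T\le E$ and $P_T\le P$. Then, for all interior points $x,y$, all $s\in\partial\psi(x)$ and $s'\in\partial\psi(y)$, and all integers $m\ge1$,*

$$
\|s-s'\|_*\le\frac{2F}P,\qquad \psi(y)-\psi(x)-\langle s,y-x\rangle\ge\sqrt{\frac Em}\,|y-x|-\frac Fm .
$$

*Proof.* The environment can prescribe any interior point $x_t$, any $s_t\in\partial\psi(x_t)$, and any error $e_t=g_t-\tilde g_t$. It does so with the prediction

$$
\tilde f_t(v)=-\langle p_{1:t-1}+s_t,v\rangle+\|v-x_t\|_2^2
$$

and the linear cost with gradient $\tilde g_t+e_t$. Indeed, $x_t$ is then the unique minimizer in line 1. Its normal cone is $\{0\}$, so $p_t=g_t$ and $p_{1:t}=e_t-s_t$. If $x_T=u_T$, summation by parts gives

$$
\mathcal R_T=\sum_{t<T}\big\langle s_t-e_t,\ (x_{t+1}-x_t)-(u_{t+1}-u_t)\big\rangle. \tag{8}
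$$

A *slow move* takes the iterate along a segment in many equal steps, with zero errors and a fixed comparator. Its contribution to (8) is a Riemann sum of a monotone function, and tends to the increment of $\psi$ along the segment. Both cycles below start and end with the iterate and the comparator at $0$.

In the first cycle, move slowly to $x$ and, with subgradient $s$, shift the comparator by $v$. Move slowly to $y$ and, with subgradient $s'$, shift it back. Return slowly to $0$. The cycle contributes $\langle s'-s,v\rangle$ in the limit. Repeat it $m$ times with $\|v\|=P/(2m)$, where $m$ is large enough that $v\in\mathcal X$. Maximizing over $v$ gives the first inequality.

In the second cycle, move slowly to $x$. With subgradient $s$, use an error $e\in\sqrt{E/m}\,\mathcal G$ that maximizes $\langle e,x-y\rangle$, and prescribe $y$ as the next iterate. Return slowly to $0$. The limiting contribution is

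$$
\sqrt{E/m}\,|y-x|-\big(\psi(y)-\psi(x)-\langle s,y-x\rangle\big).
$$

Repeating this cycle $m$ times gives the second inequality. ∎

**The geometry.** Let $N=n^n$ and $P=nN$. For $0\le k\le n$, let $\mathcal I_k$ be the partition of $[N]$ into consecutive intervals of length $n^k$. Let $\mathrm{end}_k(j)$ be the right endpoint of the interval of $\mathcal I_k$ containing $j$. Points are arrays $y=(y_j^k)$ with $k\in[n]$ and $j\in[N]$. Define

$$
\mathcal X=\big\{y:\ \text{for some probability measure }\mu\text{ on }[N],\ \ |y_j^k|\le\mu([j,\mathrm{end}_k(j)])\text{ for all }j,k\big\},
$$

$$
\|y\|=\sum_{k=1}^nn^k\sum_{I\in\mathcal I_k}\max_{j\in I}|y_j^k|,\qquad
\mathcal G=\Big\{y\mapsto\Big\langle c,\sum_ky^k\Big\rangle:\ \|c\|_2\le1\Big\}.
$$

The set $\mathcal X$ is a symmetric polytope with $N^{-1}B\subseteq\mathcal X\subseteq2NB$. Hence we may take $\kappa=2N^2\le d^2$.

**Every regularizer has large regret.** For $0\le t\le N+1$, define

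$$
(X_t)_j^k=\tfrac12\,\xi_j\,\mathbf 1\{j\le t\le\mathrm{end}_k(j)\}.
$$

Then $X_0=X_{N+1}=0$. Taking $\mu$ to be the point mass at $t$ shows that $2X_t\in\mathcal X$, so every $X_t$ is interior.

Let $\bar X_t=\mathbb E_{t-1}X_t$. For $1\le t\le N$, the sign $\xi_t$ is written at all $n$ levels, so $|X_t-\bar X_t|=n/2$. The drift erases each interval once, so $\sum_{t=1}^{N+1}\|\bar X_t-X_{t-1}\|=nN/2$.

Let $\psi$ have worst-case regret $F$. Put $\psi_0=\psi-\langle s,\cdot\rangle$ for some $s\in\partial\psi(0)$. By Lemma B.1, $\psi_0$ is $2F/P$-Lipschitz on the interior. The drift steps therefore decrease it by at most $F$ in total. By the same lemma with $m=N$, each of the $N$ martingale steps raises its expectation by at least $\frac n2\sqrt{E/N}-F/N$. The total change is zero, so

$$
0\ge\tfrac n2\sqrt{EN}-2F,\qquad\text{and hence}\qquad\mathsf F\ge\tfrac14\sqrt{nEP}. \tag{9}
$$

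**The minimax regret is small.** We construct a nonlinear embedding of $\mathcal X$ in a Euclidean space. For $y\in\mathcal X$ with witness $\mu$, set

$$
\theta_j^k=\max\{|y_i^k|:\ \mathrm{end}_{k-1}(j)<i\le\mathrm{end}_k(j)\},
$$

where an empty maximum is zero. Let $w_j^k$ be $y_j^k$ clipped to $[-\theta_j^k,\theta_j^k]$. Put $w=\sum_kw^k$ and $v^k=y^k-w^k$. We need three estimates.

First, $\theta_j^k\le\mu((\mathrm{end}_{k-1}(j),\mathrm{end}_k(j)])$. These intervals are disjoint as $k$ varies, so $\|w\|_\infty\le1$.

Second, let $I\in\mathcal I_k$ have consecutive children $I_1,\dots,I_n\in\mathcal I_{k-1}$. Let $b_i$ be the maximum of $|y_j^k|$ on $I_i\cup\dots\cup I_n$, and let $b_{n+1}=0$. For $j\in I_i$, we have $|v_j^k|\le b_i-b_{i+1}$. The sum over $I$ is thus at most $n^{k-1}b_1\le n^{k-1}\mu(I)$. It follows that $\|v^k\|_1\le n^{k-1}$, and clearly $\|v^k\|_\infty\le1$.

Third, $w_j^k$ is the median of $-\theta_j^k$, $y_j^k$, and $\theta_j^k$. It is therefore $1$-Lipschitz in the supremum norm of $y^k$ on the interval of $\mathcal I_k$ containing $j$. For two points $y,\hat y\in\mathcal X$, this gives

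$$
\|w-\hat w\|_1\le\|y-\hat y\|,\qquad\sum_kn^k\|v^k-\hat v^k\|_\infty\le2\|y-\hat y\|.
$$

Define $\Psi(y)=(w,\sqrt n\,v^1,\dots,\sqrt n\,v^n)$ and $\mathcal C=\operatorname{conv}\Psi(\mathcal X)$. By the three estimates, every $\zeta\in\mathcal C$ satisfies

$$
\|\zeta\|_2^2\le3N,\qquad|\langle\zeta,\Psi(y)-\Psi(\hat y)\rangle|\le3\|y-\hat y\|.
$$

In particular, $\|\Psi(y)-\zeta\|_2^2-\|\Psi(\hat y)-\zeta\|_2^2\le12\|y-\hat y\|$.

Represent the gradient given by $c$ as $c'=(c,c/\sqrt n,\dots,c/\sqrt n)$. Then $\langle c',\Psi(y)\rangle=\langle c,\sum_ky^k\rangle$ and $\|c'\|_2^2=2\|c\|_2^2$.

Given an admissible tree, run projected gradient ascent on $\mathcal C$ with gradients $\xi_tc_t'$, step size $\eta$, and initial point $\zeta_1=0$. Telescoping squared distances gives, for every comparator with $P_T\le P$,

$$
\sum_t\xi_t\langle c_t',\Psi(u_t)-\zeta_t\rangle\le\frac{3N+12P}{2\eta}+\eta E .
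$$

The terms involving $\zeta_t$ have mean zero. Optimizing $\eta$ shows that $\mathsf M\le6\sqrt{EP}$ on the lift. By (5), $\mathsf V\le1920\sqrt{EP}$. Comparing with (9) proves the theorem. ∎

### B.3 Proof of Theorem 3.5

**(a)** Strong convexity gives $\Delta^2\le8D_\psi\le8K$ and $\gamma_t\le\min\{\epsilon_t^2/\sigma_t,\Delta\epsilon_t\}$. Slots with $\epsilon_t=0$ have $\gamma_t=0$. For the others, use the first bound if $\epsilon_t^2\le E_{t-1}$ and the second otherwise. In both cases $\gamma_t\le4\sqrt K\,\epsilon_t^2/\sqrt{E_t}$.

Since $\sum_t\epsilon_t^2/\sqrt{E_t}\le2\sqrt{E_T}$, Lemma 4.1 gives $\mathcal R_T\le(3+16)\sqrt{KE_T}$.

**(b)** The function $K(\cdot)$ is a finite infimum of nondecreasing affine functions, so it is continuous on $[0,\infty)$. Also, $K(0)\ge\Delta^2/8>0$. Let $\bar P$ be $T$ times the $\|\cdot\|$-diameter of the domain. Let $P^{(j)}$ be the largest $P\in[0,\bar P]$ with $K(P)\le2^jK(0)$, and let $j_{\max}$ be the first index with $P^{(j)}=\bar P$.

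For $0\le j\le j_{\max}$, run part (a) with a regularizer satisfying $D_\psi+P^{(j)}L_\psi\le2^{j+1}K(0)$. Call its iterates $x_t^j$. All instances receive the same prediction and the cost linearized at the point actually played. Combine them by

$$
y_t^{j_{\max}}=x_t^{j_{\max}},\qquad y_t^j=\lambda_t^jx_t^j+(1-\lambda_t^j)y_t^{j+1},
$$

and play $y_t^0$.

Each weight $\lambda_t^j$ is chosen by part (a) on $[0,1]$, with regularizer $\frac12(\lambda-\frac12)^2$ and path budget zero; the proof of (a) covers this case. Its gradient is $\langle g_t,x_t^j-y_t^{j+1}\rangle$, predicted by replacing $g_t$ with $\tilde g_t$. Its errors are at most $\Delta\epsilon_t$, so its static regret is at most $19\sqrt{\Delta^2E_T/8}\le19\sqrt{K(0)E_T}$.

Given a comparator, take the least $j$ with $P^{(j)}\ge P_T$. Then $2^{j+1}K(0)\le4K(P_T)$. Since $j+1\le1.1\cdot2^{(j+1)/2}$,

$$
\mathcal R_T\le19\big(j+1+2^{(j+1)/2}\big)\sqrt{K(0)E_T}\le80\sqrt{K(P_T)E_T}.
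$$

**(c)** Take the regularizer of Lemma 4.2. Inequality (4) with $\epsilon=\sqrt E$, together with $J_\psi\le2W$, gives $\sqrt E\,|x-y|\le4W$. We may therefore use $\epsilon=E|x-y|/(4W)$ in (4), which yields

$$
J_\psi(x,y)\ge\frac{E\,|x-y|^2}{8W}.
$$

So $(2W/E)\psi$ is strongly convex, and $K(P)\le4W^2/E$. Section 4.1 provides $W=40\,\mathsf M\le40\,\mathsf V$ on the lift and $W=8\sum_ka_k$ on a symmetric domain. ∎
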